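\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sx}{\sqrt{|\xi|}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The resolution limit of treatment planning governed by the Boltzmann--Fokker--Planck equation in a homogeneous medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a borderline case, which doses can be produced by boundary control of charged particle transport in a convex, spatially homogeneous body. The model combines continuous slowing-down, angular diffusion and large-angle scattering, with coefficients that are analytic in the energy. Every dose lies in the Gevrey class of order two, and its Gevrey radius is at least an explicit function of position and direction. If the particle range exceeds half the diameter of the body, every prescription with a strictly larger radius is delivered exactly by a signed beam. Under the same condition we obtain two sharp laws for non-negative beams: the exponential rate of the largest dose modulation of a given short wavelength, and the leading term of the optimal quadratic cost of a small boost to a smooth tumour.
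\end{abstract}

\section{Introduction}

Radiotherapy with electrons, protons or ions is meant to produce a dose that is high in the tumour and falls off sharply at its surface. Modern facilities can vary the entry point, the direction and the energy of the beam almost freely, and the intensities are chosen by optimization. The optimized dose still differs from the prescription. Part of the difference is due to the machine. Another part is caused by scattering in the patient, and no machine can remove it. This paper determines the second part for the fine details of a dose.

Let $Z\subset\R^3$ be the irradiated body, with outer normal $n$. Let $\psi(x,\epsilon,\Omega)$ be the fluence of particles with energy $\epsilon\in(0,\epsilon_{\max})$ and direction $\Omega\in S^2$. Most collisions of a charged particle change its energy and direction only slightly. In the Boltzmann--Fokker--Planck model \cite{PL,KPP} they are described by a stopping power $S$ and an angular diffusion coefficient $\kappa$, while large deflections are described by a kernel $\sigma_s$:
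\begin{equation}\label{bfp}
\begin{split}
-\partial_\epsilon(S\psi)+\Omega\cdot\nabla_x\psi&=Q\psi,\\
Q\psi&=\kappa\Delta_\Omega\psi-\sigma_t\psi+\int_{S^2}\sigma_s(\epsilon,\Omega\cdot\Omega')\psi(x,\epsilon,\Omega')\,d\Omega' .
\end{split}
\end{equation}
The fluence vanishes at $\epsilon=\epsilon_{\max}$. The control is the beam, that is, the fluence on $\Gamma_-=\{(x,\Omega)\in\partial Z\times S^2:\ n\cdot\Omega<0\}$. The dose and its quadratic deviation from a prescription $\bar D$ are
$$
D(x)=\int_0^{\epsilon_{\max}}\!\!\int_{S^2}S\psi\,d\Omega\,d\epsilon,\qquad J=\frac12\int_Z(D-\bar D)^2\,dx .
$$

Frank, Herty and Sandjo \cite{FHS} posed the minimization of such a functional for $\kappa=0$. They turned energy into an evolution variable and proved existence and optimality conditions for a penalized problem with a distributed control and energy-independent cross sections. Boundary controls, energy dependence and angular diffusion have been treated since \cite{TKFH,HJS,KPP}. These works show that penalized problems have minimizers and characterize them by adjoint equations. They do not say which doses can be delivered, or how large the optimal cost is. Deliverability has been studied for straight-line and pencil beam models \cite{CQ,Bo}, and controllability for transport equations with bounded kernels \cite{KY,BJ}. For the heat equation the reachable states are known to be essentially the functions that are holomorphic in an explicit domain \cite{MRR,DE,SW}. We know of no comparable description for a kinetic equation with diffusion in the velocity.

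We give such a description for the dose in a homogeneous medium. A detail with a large wave number $N$ at depth $d$ is damped by the factor $\exp(-\beta\sqrt N)$, where
$$
\beta=\int_0^{\epsilon_d}\frac{\sqrt{\kappa(\epsilon)}}{S(\epsilon)}\,d\epsilon
$$
and $\epsilon_d$ is the energy of a particle of range $d$. The depth is measured along the wave vector. No combination of beams does better, and if the range is sufficient, nothing else obstructs exact delivery by signed beams (Theorem~\ref{main}). This leads to sharp asymptotics for planning problems with non-negative beams and no penalty term (Theorem~\ref{cost}).

Several ingredients of the proof are known. The damping comes from differences in path length, whose distribution Yang \cite{Ya} computed for small angles. Decay at a rate of order $\sqrt{\kappa N}$ on the sphere is proved in \cite{CDG}. The approximation by a complex harmonic oscillator is used in \cite{GGN,BHHR}, and Lemma~\ref{principal} is an adiabatic estimate in the spirit of \cite{NR}. Koenig \cite{Ko} combined first eigenfunctions with contour shifts to disprove null-controllability of Kolmogorov equations. We use these tools both to bound all plans and to construct plans that meet the bound.

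\section{Main result}

We change variables as in \cite{FHS}:
$$
t=\int_\epsilon^{\epsilon_{\max}}\frac{d\epsilon'}{S(\epsilon')},\qquad R=\int_0^{\epsilon_{\max}}\frac{d\epsilon'}{S(\epsilon')},\qquad u=S\psi .
$$
The number $R$ is the maximal range. We regard the coefficients as functions of $t$ and write $\av{u}=\int_{S^2}u\,d\Omega$. Then (\ref{bfp}) and the dose become
\begin{equation}\label{eq}
\partial_tu+\Omega\cdot\nabla_xu=Q(t)u,\qquad D(u)=\int_0^RS(t)\av{u(t)}\,dt .
\end{equation}
Our assumptions are the following.
\begin{enumerate}
\item[{\bf A1}] The set $Z$ is open, bounded and convex with smooth boundary. The coefficients do not depend on $x$.
\item[{\bf A2}] On $[0,\epsilon_{\max}]$ we have $S>0$, $\kappa>0$, $\sigma_t\ge0$ and $\sigma_s\ge0$.
\item[{\bf A3}] The functions $S$, $\kappa$, $\sigma_t$ and $\epsilon\mapsto\sigma_s(\epsilon,\cdot)\in L^\infty(-1,1)$ are real analytic on $[0,\epsilon_{\max}]$.
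\item[{\bf A4}] The range satisfies $R>\frac12\diam Z$.
\end{enumerate}

\begin{rem}
Closed formulas such as those of Bethe and M{\o}ller are analytic away from very low energies. To apply (A2) and (A3) to them, one measures $\epsilon$ from a positive cut-off energy. No smallness of the scattering is assumed.
\end{rem}

\begin{defn}
A \emph{field} is a function $u\in L^2((0,R)\times Z;H^1(S^2))$ whose extension by zero to $t<0$ solves (\ref{eq}) in the sense of distributions. It is \emph{regular} if this extension is smooth on $(-\infty,R]\times\overline Z\times S^2$. The \emph{beam} $q$ of a regular field is its restriction to $(0,R)\times\Gamma_-$.
\end{defn}

No boundary condition enters the definition of a field, so our necessary conditions hold however the particles are injected. For regular fields, testing (\ref{eq}) with $u$ and with $\min(u,0)$ gives
\begin{equation}\label{energy}
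\|u\|_{L^2}\le C\|q\|_{\Gamma_-},\qquad q\ge0\ \Longrightarrow\ u\ge0 .
\end{equation}
Here $\|\cdot\|_{\Gamma_-}$ is the $L^2$ norm with weight $|n\cdot\Omega|$. In particular the beam determines the field.

A \emph{cut-off} is a real, compactly supported function of Gevrey class $3/2$. Partitions of unity by cut-offs, or by their squares, exist. We write $\hat f(\zeta)=\int e^{-i\zeta\cdot x}f\,dx$. For $\omega\in S^2$, the \emph{Gevrey radius} $r_D(x,\omega)$ of a function $D$ is the supremum of all $a\geq0$ such that
$$
|\widehat{\chi D}(\xi)|\le Ce^{-a\sx}
$$
in an open cone around $\omega$, for some cut-off $\chi$ that equals one near $x$. The function $D$ is of Gevrey class two near $x$ exactly if $r_D(x,\cdot)>0$.

The depth of $x\in\overline Z$ along $\omega$ is
$$
d(x,\omega)=\min\{\ell(x,\omega),\ell(x,-\omega)\},\qquad \ell(x,\omega)=\max\{s\ge0:\ x-s\omega\in\overline Z\}.
$$
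It is at most $\frac12\diam Z$, and it is continuous and positive on $Z\times S^2$. Finally, let
$$
\beta(s)=\int_{R-s}^R\sqrt{\kappa(t)}\,dt\quad(0\le s\le R),\qquad \beta(s)=\infty\quad(s>R).
$$

\begin{thm}\label{main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] The dose $D$ of every field satisfies
$$r_D(x,\omega)\ge\beta(d(x,\omega))\quad\text{on } Z\times S^2 .$$
\item[(ii)] Assume also (A4). Let $\bar D$ be a real function, defined near $\overline Z$, with
$$r_{\bar D}(x,\omega)>\beta(d(x,\omega))\quad\text{on }\overline Z\times S^2 .$$
Then $\bar D=D(u)$ on $Z$ for a real regular field $u$, which may change sign.
\end{enumerate}
\end{thm}

To state the results for non-negative beams we fix an \emph{open field} $u_0$ with dose $D_0$. By this we mean a regular field whose beam has a positive lower bound on $[t,R]\times\Gamma_-$ for every $t>0$. An example is the solution in $\R^3$ with a smooth, rapidly decreasing source that vanishes on $\overline Z$ and for $t\le0$ and is positive elsewhere. Its positivity on $\partial Z$ follows from the Feynman--Kac formula.

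\begin{thm}\label{cost}
Assume (A1)--(A4). In the following, $u$ ranges over the real regular fields.
\begin{enumerate}
\item[(i)] Let $\chi\ne0$ be a cut-off supported in $Z$ and let $\omega\in S^2$. Let $w_N$ be the supremum of all $w$ such that $D_0+w\chi(x)\cos(N\omega\cdot x)$ is the dose of some $u\ge0$. Then
$$
\lim_{N\to\infty}\frac{\log w_N}{\sqrt N}=-\max_{x\in\supp\chi}\beta(d(x,\omega)).
$$
\item[(ii)] Let the tumour $Z_T$ be an open set with $\overline{Z_T}\subset Z$, smooth boundary and normal $\nu$. Put
$$
I=\int_{\partial Z_T}\beta\big(d(x,\nu(x))\big)^2\,d\mathcal H^2(x).
$$
Then, as $w\to0^+$,
$$
\inf_{u\ge0}\ \frac12\int_Z\big(D(u)-D_0-w1_{Z_T}\big)^2dx=\frac{(I+o(1))\,w^2}{2\pi\log^2w}.
$$
\item[(iii)] For the same tumour and without the sign constraint, as $\alpha\to0^+$,
$$
\inf_u\ \frac12\int_Z\big(D(u)-1_{Z_T}\big)^2dx+\frac\alpha2\|q\|_{\Gamma_-}^2=\frac{2I+o(1)}{\pi\log^2\alpha}.
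$$
\end{enumerate}
\end{thm}

\section{The transport operator at high frequencies}

The proofs rest on five lemmas about plane waves. From now on (A1)--(A3) hold, fields may be complex, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(S^2)$. A prime on a function denotes $\partial_t$. The function $e^{i\zeta\cdot x}W(t,\Omega)$ solves (\ref{eq}) exactly if
\begin{equation}\label{wave}
W'=L_\zeta(t)W,\qquad L_\zeta(t)=Q(t)-i\zeta\cdot\Omega .
\end{equation}
The operator $L_\zeta$ has domain $H^2(S^2)$ and is symmetric for the bilinear form $\av{uv}$. The evolution operator $U_\zeta(t,s)$ of (\ref{wave}) is entire in $\zeta$ and uniformly bounded for real $\zeta$.

We consider frequencies of the form
$$
\zeta=i\big(p\,\omega+|p|^{1/2}y\big),\qquad p=h^{-2}e^{i\vartheta},\quad|\vartheta|\le\tfrac\pi2,\quad\omega\in S^2,\quad y\in\R^3,\ |y|\le Y .
$$
With $\mu=\omega\cdot\Omega$ we have
$$
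L_\zeta=p+h^{-1}A,\qquad A(t)=hQ(t)-h^{-1}e^{i\vartheta}(1-\mu)+y\cdot\Omega .
$$
Two families will be used. The first is $\zeta=ip\omega$, where $y=0$. The second is
$$
P_Y=\{\xi+i\eta:\ |\eta|<Y\sx,\ |\xi|>N_0\},
$$
where $p=-i|\xi|$, $\omega=\xi/|\xi|$ and $y=\eta/\sx$. All estimates are for fixed $Y$ and small $h$, and are uniform in $t,\vartheta,\omega,y$. The number $N_0$ is increased whenever necessary. Square roots have non-negative real part. For $j\ge0$ let
$$
z_j^+=y\cdot\omega-(j+1)\sqrt{2\kappa e^{i\vartheta}},\qquad z_j^-=-2h^{-1}e^{i\vartheta}-y\cdot\omega-(j+1)\sqrt{-2\kappa e^{i\vartheta}} .
$$

\begin{lem}\label{frozen}
Fix $C_0,\delta>0$, let $\re z\ge-C_0$ and let $h\to0$.
\begin{enumerate}
\item[(a)] If $|z|\to\infty$ and $|z+2h^{-1}e^{i\vartheta}|\to\infty$, then $\|(A-z)^{-1}\|\to0$.
\item[(b)] If $z$ has distance at least $\delta$ from all $z_j^\pm$, then $\|(A-z)^{-1}\|\le C$.
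\item[(c)] The disc $|z-z_0^+|\le\sqrt\kappa$ contains exactly one eigenvalue $z_*$ of $A$. It is algebraically simple and $z_*=z_0^++o(1)$. Its eigenfunction satisfies $|\av\phi|\asymp h^{1/2}\|\phi\|$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to consider sequences along which $t,\vartheta,y$ converge. After a rotation, $\omega$ is fixed.

\emph{Step 1: bounded $z$.} In this step we allow $|\vartheta|\le3\pi/4$. Lambert's equal-area projection centred at $\omega$, dilated by $h^{-1/2}$, gives coordinates $v\in\R^2$, $|v|<2h^{-1/2}$, with $d\Omega=h\,dv$ and $h^{-1}(1-\mu)=|v|^2/2$. Let $Tu=h^{1/2}u$, extended by zero. This is an isometry into $L^2(\R^2)$. The coefficients of $h\Delta_\Omega$ converge locally to those of $\Delta_v$, so the formal limit of $A$ is
$$
A_0=\kappa\Delta_v-\tfrac12e^{i\vartheta}|v|^2+y\cdot\omega .
$$
This operator has compact resolvent and spectrum $\{z_j^+\}$. The eigenvalue $z_0^+$ is algebraically simple, with a Gaussian eigenfunction \cite[Section 14.5]{Da}. For a large real number $\bar z$,
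\begin{equation}\label{coerc}
\re\, e^{-i\vartheta/2}\big((\bar z-A)u,u\big)\ge c\Big(h\|\nabla u\|^2+h^{-1}\av{(1-\mu)|u|^2}+\|u\|^2\Big).
\end{equation}
Let $f_h\rightharpoonup f$ in $L^2(\R^2)$. By (\ref{coerc}) and Rellich's theorem the sequence $T(\bar z-A)^{-1}T^*f_h$ is precompact. Every limit point lies in the form domain of $A_0$ and solves the limit equation, so it equals $(\bar z-A_0)^{-1}f$. Hence $T(\bar z-A)^{-1}T^*\to(\bar z-A_0)^{-1}$ in norm. This proves (b) for bounded $z$ and the statements about $z_*$.

It also shows that, for $\|\phi\|=1$ and a suitable phase, $T\phi$ converges in $L^2$ to the Gaussian. Test the eigenvalue equation with $e^{-i\vartheta/2}h^{-1}(1-\mu)\bar\phi$ and take the real part. Since $|\nabla\mu|^2\le2(1-\mu)$, the term containing $\nabla\mu$ is bounded by (\ref{coerc}), and we get $\|h^{-1}(1-\mu)\phi\|\le C$. Thus $|v|^2T\phi$ is bounded in $L^2$, and $T\phi$ converges in $L^1$ as well. The Gaussian has non-zero integral and $\av\phi=h^{1/2}\int T\phi\,dv$. This proves (c).

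\emph{Step 2: proof of (a).} Since $A$ has compact resolvent, it suffices to exclude a sequence with $\|u\|=1$ and $\|(A-z)u\|\le C$. Put $\mu_0=\av{\mu|u|^2}$. Testing with $u$ gives
$$
h\|\nabla u\|^2+h^{-1}(1-\mu_0)\cos\vartheta\le C,\qquad z=-h^{-1}e^{i\vartheta}(1-\mu_0)+O(1).
$$
By the assumptions on $z$, the number $l=1-\mu_0^2$ satisfies $l/h\to\infty$, and therefore $\cos\vartheta\to0$. Moreover,
$$
h\kappa\Delta_\Omega u+h^{-1}e^{i\vartheta}(\mu-\mu_0)u=O(1)\quad\text{in }L^2 .
$$
Test this with $(\mu-\mu_0)\bar u$ and take the imaginary part. Let $m=\|(\mu-\mu_0)u\|$. Since $|\nabla\mu|^2\le l+2|\mu-\mu_0|$, we obtain
$$
m^2\le Ch^{3/2}(l+m)^{1/2}+Chm,\qquad\text{hence}\qquad m\le Ch^{3/4}l^{1/4}=o(l).
$$
The band $|\mu-\mu_0|\le2m$ carries at least $3/4$ of the mass of $|u|^2$. Its angular width is $\rho\le Cm/\sqrt l=o(h^{1/2})$, and its distance from the poles is at least $c\sqrt l\gg h^{1/2}$. Sobolev's inequality on meridian arcs of length $h^{1/2}$ bounds its mass by
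$$
C\rho\,\big(h^{-1/2}\|u\|^2+h^{1/2}\|\nabla u\|^2\big)=o(1).
$$
This is a contradiction.

\emph{Step 3: proof of (b).} The remaining case is that $z+2h^{-1}e^{i\vartheta}$ is bounded. Then $\cos\vartheta=O(h)$. The operator $A+2h^{-1}e^{i\vartheta}$ has the form of $A$ with the parameters $-\omega$ and $\vartheta\mp\pi$, and Step 1 applies to it.
\end{proof}

Let $\|u\|_+^2=\|u\|^2+h\|\nabla u\|^2$ and let $\|\cdot\|_-$ be the dual norm. We call the corresponding spaces $H_\pm$. For $\re z\ge-C_0$,
\begin{equation}\label{garding}
c\|u\|_+^2\le\re\big((z-A)u,u\big)+C\|u\|^2,\qquad\|A'(t)u\|_-\le C\|u\|_+ .
\end{equation}
The same holds for $A^*$. Hence a resolvent that is bounded on $L^2$ is bounded from $H_-$ to $H_+$. If it is $o(1)$ on $L^2$, it is also $o(1)$ from $L^2$ to $H_+$ and from $H_-$ to $L^2$.

We also use parabolic smoothing. On intervals of length at most $2/|p|$, the operator $U_\zeta$ is uniformly bounded on each $H^k(S^2)$, $k\in\mathbb Z$. On intervals of length $1/|p|$ it maps any of these spaces into any other, with a norm that is polynomial in $|p|$. So $L^2$ estimates extend to all Sobolev norms at the cost of a power of $|p|$.

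\begin{lem}\label{slow}
Let $G(t)=A(t)+B(t)$, where $B$ and $B'$ are uniformly bounded on $L^2$. Suppose that $(G(t)-z)^{-1}$ is uniformly bounded for $\re z\ge0$. Then solutions of $hV'=GV+F$ satisfy
$$
\|V(t)\|\le C\|V(s)\|+C\sup_{[s,t]}\|F\|_-\qquad(s\le t).
$$
\end{lem}

\begin{proof}
By (\ref{garding}), $\|e^{\tau G(t)}\|\le e^{C\tau}$. By the Gearhart--Pr\"uss theorem in its quantitative form \cite{HS}, this bound and the resolvent bound imply $\|e^{\tau G(t)}\|\le Ce^{-c\tau}$ with uniform constants. Fix $\tau$ with $\|e^{\tau G(t)}\|\le1/3$. On $[t,t+\tau h]$ compare $V$ with the solution of the homogeneous equation with frozen coefficients. The energy estimate given by (\ref{garding}) yields
$$
\|V(t+\tau h)\|\le(\tfrac13+C_\tau h)\|V(t)\|+C_\tau\sup\|F\|_- .
$$
Iterate this, and use the energy estimate on the last, incomplete interval.
\end{proof}

\begin{lem}\label{decay}
Let $\delta>0$. For $\zeta\in P_Y$ and $s\le t$, the norm of $U_\zeta(t,s)$ on $H^{-2}(S^2)$ is at most
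$$
C\exp\Big((t-s)|\eta\cdot\omega|-\sx\Big(\int_s^t\sqrt\kappa-\delta\Big)\Big).
$$
\end{lem}

\begin{proof}
Here $p$ is imaginary and $\re z_j^\pm\le|y\cdot\omega|-\sqrt\kappa$. By Lemma~\ref{frozen}(b), Lemma~\ref{slow} applies to $G=A-|y\cdot\omega|+\sqrt\kappa-\delta/(2R)$. This gives the estimate on $L^2$ with $\delta/2$. The other half of $\delta$ absorbs the power of $|\xi|$.
\end{proof}

The next lemma provides the waves from which plans will be built. Let $\lambda(t)=p+z_*(t)/h$. This is a simple eigenvalue of $L_\zeta(t)$.

\begin{lem}\label{principal}
Let $\delta>0$ and $t_1\in[0,R)$, and suppose that $h^{-1}\cos\vartheta+y\cdot\omega\ge\delta$. Let $W$ solve (\ref{wave}), where $W(t_1)$ is the eigenfunction for $\lambda(t_1)$ with $\av{W(t_1)}=1$. Then $|\lambda'|\le C/h$, and on $[t_1,R]$
$$
W(t)=e^{\int_{t_1}^t\lambda}\,V(t),\qquad|\av V|\asymp1,\qquad\|V\|+\|V'\|\le Ch^{-1/2}.
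$$
Each derivative of $W$ in $(t,\Omega)$ is bounded by $|e^{\int_{t_1}^t\lambda}|$ times a power of $|p|$. The function $W$ is holomorphic in $p$ in the first family and in $\zeta$ in the second.
\end{lem}

\begin{proof}
Let $\Pi(t)$ be the Riesz projection for $z_*(t)$. On the circle $|z-z_0^+|=\sqrt\kappa$ the resolvent is bounded from $H_-$ to $H_+$. Differentiating Cauchy's formulas for $\Pi$ and $z_*\Pi$ shows that $\Pi$, $\Pi'$ and $z_*'$ are bounded.

By assumption, all $z_j^\pm$ other than $z_0^+$ have real part at most $\re z_0^+-c$. Therefore $G=A-z_*-\Pi$ satisfies the hypothesis of Lemma~\ref{slow}. Indeed, $G=-1$ on the range of $\Pi$. On the kernel of $\Pi$ we use Lemma~\ref{frozen}(b) outside the circle and the maximum principle inside.

We have $hV'=(A-z_*)V$. Hence $\Pi V'=0$, $V'(t_1)=0$ and
$$
hV''=GV'+(A'-z_*')V .
$$
Lemma~\ref{slow} and (\ref{garding}) give
$$
\|V'(t)\|\le C\sup_{[t_1,t]}\|V\|_+\le C\sup_{[t_1,t]}\big(\|V\|+h\|V'\|\big).
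$$
Since $\|V(t_1)\|\asymp h^{-1/2}$, Gronwall's lemma yields $\|V\|+\|V'\|\le Ch^{-1/2}$. From $G(1-\Pi)V=hV'$ we get $\|(1-\Pi)V\|\le Ch^{1/2}$. Then $(\Pi V)'=\Pi'\,\Pi V+O(h^{1/2})$, so $\|\Pi V\|\asymp h^{-1/2}$. Now Lemma~\ref{frozen}(c) gives $|\av V|\asymp1$.

The bounds on derivatives follow from elliptic regularity at $t_1$ and parabolic smoothing. Holomorphy holds because $\lambda(t_1)$ is a simple isolated eigenvalue of a holomorphic family.
\end{proof}

The last lemma deals with the stopping power in the dose. For solutions of (\ref{wave}) and any function $b(t,\Omega)$,
\begin{equation}\label{total}
\frac d{dt}\av{bW}=\av{(b'+L_\zeta b)W}.
\end{equation}
If $b'+L_\zeta b$ is close to $S$, the dose of a wave is thus determined by the two ends of its energy interval.

\begin{lem}\label{adj}
For all $Y,K>0$ there is a function $b(t,\zeta)\in H^2(S^2)$, holomorphic in $\zeta\in P_Y$, with
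$$
\|b\|+\|b'\|\le h,\qquad\|b\|_{H^2}\le C|\xi|,\qquad\|b'+L_\zeta b-S\|_{H^2}\le e^{-K\sx}.
$$
\end{lem}

\begin{proof}
Lemma~\ref{frozen}(a) with $z=-hp=i/h$ gives $\|L_\zeta(t)^{-1}\|=o(h)$. By (A3), $A(t)$ extends holomorphically in $t$, and $A'$ remains bounded from $H_+$ to $H_-$. A Neumann series and the remarks after (\ref{garding}) extend the bound $o(h)$ to a fixed complex neighbourhood of $[0,R]$.

Put $b_0=L_\zeta^{-1}S$ and $b_{j+1}=-L_\zeta^{-1}b_j'$. Cauchy's estimates on $j$ nested neighbourhoods, followed by elliptic regularity, give
$$
\|b_j\|+\|b_j'\|\le(\varepsilon h)^{j+1}j!,\qquad\|b_j\|_{H^2}+\|b_j'\|_{H^2}\le C|\xi|(\varepsilon h)^jj!
$$
on $[0,R]$, where $\varepsilon=o(1)$ does not depend on $j$. We take the truncated Borel sum
$$
b=\int_0^\Theta e^{-\tau}B(\tau)\,d\tau,\qquad B(\tau)=\sum_{j\ge0}\frac{\tau^j}{j!}\,b_j,\qquad\Theta=(K+1)(\zeta\cdot\zeta)^{1/4}.
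$$
Since $\Theta=(K+1)/h+O(1)$, the series converges, and the first two bounds follow. We have $L_\zeta B(0)=S$ and $L_\zeta\partial_\tau B=-B'$. Integration by parts gives
$$
b'+L_\zeta b-S=-e^{-\Theta}\Big(S-\int_0^\Theta B'\,d\tau\Big),
$$
which proves the third bound.
\end{proof}

\section{Necessary conditions for attainable doses}

Let $H_\chi(\eta)=\max_{\supp\chi}x\cdot\eta$. Every cut-off satisfies the Paley--Wiener estimate
\begin{equation}\label{pw}
|\hat\chi(\xi+i\eta)|\le C\exp\big(H_\chi(\eta)-c|\xi+i\eta|^{2/3}\big).
\end{equation}
Put $[g]_a=\sup e^{a\sx}|\hat g(\xi)|$. If $\hat g$ is supported in a cone $\Gamma$, then (\ref{pw}) and the subadditivity of the square root give
\begin{equation}\label{conv}
|\widehat{\chi g}(\xi+i\eta)|\le C[g]_a\exp\big(H_\chi(\eta)-a\sx-c\dist(\xi,\Gamma)^{2/3}\big).
\end{equation}
Given $\omega_0\in S^2$, let $\Gamma_\rho$ be the cone of all $\xi$ with $|\xi/|\xi|-\omega_0|\le\rho$. The following proposition contains Theorem~\ref{main}(i).

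\begin{prop}\label{nec}
Let $(x_0,\omega_0)\in Z\times S^2$ and $0<a<\beta(d(x_0,\omega_0))$. There is $\rho>0$ such that, for every cut-off $\chi$ supported in $B(x_0,\rho)$ and every field $u$,
$$
|\widehat{\chi D(u)}(\xi)|\le C_\chi\|u\|_{L^1}\,e^{-a\sx}\qquad\text{for }\pm\xi\in\Gamma_\rho .
$$
\end{prop}

\begin{proof}
Choose $s_0\le R$ with $s_0<d(x_0,\omega_0)$ such that $\beta(s_0)>a$ or $s_0=R$. The segment $x_0+[-s_0,s_0]\omega_0$ lies in $Z$. Let $\chi_0\in C_c^\infty(Z)$ equal one within some distance $2\gamma$ of it. For $x'\in\supp\nabla\chi_0$, let $e$ be the unit vector pointing from $x'$ to the nearest point of the segment. If $\rho$ is small, independently of $x'$, then
\begin{equation}\label{sep1}
e\cdot(x-x')-s|e\cdot\omega|\ge\gamma\qquad\text{for }|x-x_0|\le\rho,\quad|\omega\mp\omega_0|\le3\rho,\quad0\le s\le s_0 .
\end{equation}
Let $Y=(a+2)/\gamma$.

The function $\chi_0u$ solves (\ref{eq}) in $\R^3$ with the source $g=(\Omega\cdot\nabla\chi_0)u$. By Duhamel's formula,
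\begin{equation}\label{duh}
\widehat{\chi_0D}(\zeta)=\int_0^R\!\!\int\big\langle g(R-s,x')\,m(s,\zeta)\big\rangle\,e^{-i\zeta\cdot x'}\,dx'\,ds,
\end{equation}
where $m(s,\zeta)=\int_{R-s}^RU_\zeta(t,R-s)^{\top}S(t)\,dt$ and $\top$ is the transpose for the form $\av{uv}$. Take $b$ from Lemma~\ref{adj} on $P_{2Y}$, with $K=2RY+1$. Write $m=m_1+m_2$, where $m_1=U_\zeta(R,R-s)^{\top}b(R)$. By (\ref{total}) and Lemma~\ref{decay}, $m_2=-b(R-s)+O(1)$ in $H^2$. Since $H^2(S^2)\subset L^\infty$, we have on $P_{2Y}$, for every $\delta>0$,
\begin{equation}\label{m12}
|m_1|\le C\exp\big(s|\eta\cdot\omega|-(\beta(s)-\delta)\sx\big),\qquad|m_2|\le C|\xi| .
\end{equation}

Now $\widehat{\chi D}=(2\pi)^{-3}\hat\chi*\widehat{\chi_0D}$, and $|\widehat{\chi_0D}|\le C\|u\|_{L^1}$ on $\R^3$. We may assume that $|\xi|$ is large. By (\ref{pw}), the convolution can be restricted to the ball $B_\xi=B(\xi,\rho|\xi|)$ with an error $C\|u\|_{L^1}e^{-c|\xi|^{2/3}}$. By (\ref{duh}) it remains to bound
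$$
I_j=\int_{B_\xi}\hat\chi(\xi-\zeta)\,e^{-i\zeta\cdot x'}\,m_j(s,\zeta)\,d\zeta\qquad(j=1,2)
$$
by $Ce^{-a\sx}$, uniformly in $s$, $x'$ and $\Omega$.

If $j=1$ and $s>s_0$, then $\beta(s)>\beta(s_0)>a$, and the bound follows from (\ref{pw}) and (\ref{m12}) with $\eta=0$. In the other cases we move $B_\xi$ to $B_\xi+iY\sx\,e$ by Stokes' theorem. The side contributes $O(e^{C\sx-c|\xi|^{2/3}})$. On the shifted ball, (\ref{pw}), (\ref{sep1}) and (\ref{m12}) bound the integrand by $Ce^{(1-\gamma Y)\sx}=Ce^{-(a+1)\sx}$. For $j=2$ we use (\ref{sep1}) with $s=0$.
\end{proof}

\section{Construction of treatment plans}

In this section and the next we also assume (A4), and we define $t_0>0$ by $R-2t_0=\frac12\diam Z$. We say that $f$ is \emph{delivered at cost $C$} if $f=D(u)$ on $Z$ for a regular field $u$ with $\|u\|_{L^\infty}\le C$ and $u=0$ for $t\le t_0$. We first deliver all doses whose Gevrey radius is very large.

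\begin{prop}\label{plane}
There is $M>0$ such that every $f$ with $[f]_M<\infty$ is delivered at cost $C[f]_M$.
\end{prop}

\begin{proof}
Let $[f]_M=1$. Fourier inversion in polar coordinates gives
$$
f(x)=\int_{S^2}f_\omega(x\cdot\omega)\,d\omega,\qquad f_\omega(z)=\frac1{2(2\pi)^3}\int_\R e^{irz}\hat f(r\omega)\,r^2dr=f_{-\omega}(-z).
$$
Let $c_\omega$ be the midpoint of the interval $\omega\cdot\overline Z$. Then $c_{-\omega}=-c_\omega$, and $|x\cdot\omega-c_\omega|\le R-2t_0$ on $\overline Z$. Take a cut-off $\chi$ on $\R$ that vanishes for $z\ge t_0$ and satisfies $\chi(z)+\chi(-z)=1$ for $|z|\le R$. With $F_\omega(z)=2\chi(z-c_\omega)f_\omega(z)$ we still have $f=\int F_\omega(x\cdot\omega)\,d\omega$ on $\overline Z$. By (\ref{pw}), the transform $\tilde F_\omega(p)=\int e^{pz}F_\omega\,dz$ satisfies
\begin{equation}\label{lap}
|\tilde F_\omega(p)\,e^{-p\,x\cdot\omega}|\le C\exp\big((R-t_0)\re p-(M-1)\sqrt{|p|}\big)\qquad(\re p\ge0,\ x\in\overline Z).
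\end{equation}

Let $\Sigma=\{p\neq0:\re p\ge C_1\sqrt{|p|}\}$. If $C_1$ is large, Lemma~\ref{principal} applies on $\Sigma$ with $\zeta=ip\omega$ and $t_1=0$. There $\lambda=p+O(1/h)$ and $\re\lambda\ge1/h$. Moreover $(S\av V/\lambda)'=O(h^{-1/2}/|p|)$. One integration by parts gives
$$
E(p):=\int_0^RS\av W\,dt=\frac{e^{\int_0^R\lambda}}{\lambda(R)}\Big(S(R)\av{V(R)}+O(h^{1/2})\Big).
$$
So $E$ has no zeros in $\Sigma$. The quotient $W/E$ and each of its derivatives in $(t,\Omega)$ is bounded by $C\exp((t-R)\re p+C_2\sqrt{|p|})$, with a fixed $C_2$. Let $M=C_1R+C_2+2$ and
$$
u_\omega(t,x,\Omega)=\frac1{2\pi i}\int_{\partial\Sigma}\tilde F_\omega(p)\,e^{-p\,x\cdot\omega}\,\frac{W(t,\Omega;p)}{E(p)}\,dp .
$$
In $\Sigma$ the integrand is bounded by $C\exp((t-t_0)\re p-(C_1R+1)\sqrt{|p|})$. Hence $u_\omega$ is a smooth solution of (\ref{eq}) on $[0,R]\times\overline Z\times S^2$, with bounds that are uniform in $\omega$. For $t\le t_0$ the contour can be closed inside $\Sigma$, so $u_\omega=0$. In the dose of $u_\omega$ the factor $E$ cancels. By (\ref{lap}) we may then move the contour to the imaginary axis, and we obtain $D(u_\omega)=F_\omega(x\cdot\omega)$. The field $u=\int u_\omega\,d\omega$ has the required properties.
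\end{proof}

The sharp threshold is reached by sending each localized detail along its own wave vector, from the nearer side of the body. Proposition~\ref{plane} removes the errors.

\begin{prop}\label{local}
Let $(x_0,\omega_0)\in\overline Z\times S^2$ and $a>\beta(d(x_0,\omega_0))$. There is $\rho>0$ with the following property. If $\chi$ is a cut-off supported in $B(x_0,\rho)$ and $\hat g$ is supported in $\Gamma_\rho\cup-\Gamma_\rho$, then $\chi g$ is delivered at cost $C_\chi[g]_a$.
\end{prop}

\begin{proof}
We may assume that $d(x_0,\omega_0)=\ell(x_0,\omega_0)$ and $[g]_a=1$. Since (\ref{eq}) is real, complex conjugation reduces the claim to $\supp\hat g\subset\Gamma_\rho$. Put $f=\chi g$.

\emph{Step 1: geometry.} Choose $s$ with $d(x_0,\omega_0)<s<R-t_0$ and $\beta(s)<a$, and let $t_1=R-s$. The point $x_0-s\omega_0$ lies outside the convex set $\overline Z$. So there are a unit vector $e$, numbers $\gamma,\rho>0$ and a cut-off $\chi_1$, equal to one near $\overline Z$, such that
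\begin{equation}\label{sep2}
e\cdot(x-x'+s\omega)\ge\gamma\qquad\text{for }x\in\supp\chi_1,\quad|x'-x_0|\le\rho,\quad|\omega-\omega_0|\le2\rho .
\end{equation}
The choice $x=x'=x_0$ shows that $e\cdot\omega\ge\gamma/s$. Let $Y=(M+1)/\gamma$, and take $\delta\in(0,Y)$ with
\begin{equation}\label{delta}
\beta(s)+\delta\,(1+\rho+\diam\supp\chi_1)<a .
\end{equation}
For $0\le\tau\le Y$ we use the contours
$$
\mathcal C_\tau=\{\xi+i\tau\sx\,e:\ \xi\in\Gamma_{2\rho},\ |\xi|\ge2N_0\}\subset P_{Y+1}.
$$

\emph{Step 2: the wave packet.} For $\delta\le\tau\le Y$, Lemma~\ref{principal} defines $W$ near $\mathcal C_\tau$, and
$$\re\lambda=\sx\,\big(\tau e\cdot\omega-\sqrt\kappa+o(1)\big).$$
Take $b$ from Lemma~\ref{adj} with $K=M+1$, and put $E(\zeta)=\av{b(R)W(R)}$. From $L_\zeta V=\lambda V+V'$ and the symmetry of $L_\zeta$ we get
$$
\lambda\av{bV}=\av{(L_\zeta b)V}-\av{bV'}=S\av V+O(h^{1/2}).
$$
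Hence $|E|\asymp|\xi|^{-1}|e^{\int_{t_1}^R\lambda}|$. Let
$$
\Phi(t,x,\Omega;\zeta)=(2\pi)^{-3}e^{i\zeta\cdot x}\hat f(\zeta)\,\frac{W(t,\Omega;\zeta)}{E(\zeta)},\qquad u_1=\int_{\mathcal C_\delta}\Phi\,d\zeta\qquad(t_1\le t\le R).
$$
By (\ref{conv}), on $\mathcal C_\tau$ the function $\Phi$ and each of its derivatives in $(t,x,\Omega)$ is bounded by
\begin{equation}\label{phi}
C\exp\Big(\sx\Big[\beta(s)+\delta-a-\tau\min_{x'\in\supp\chi}e\cdot\big(x-x'+(R-t)\omega\big)\Big]-c\dist(\xi,\Gamma_\rho)^{2/3}\Big).
\end{equation}
For $\tau=\delta$ and $x\in\supp\chi_1$ the bracket is uniformly negative by (\ref{delta}). So $u_1$ is a smooth solution of (\ref{eq}) for these $x$, with bounded derivatives.

\emph{Step 3: the errors.} Call a function $F$ \emph{harmless} if $[\chi_1F]_M\le C$, uniformly in $\Omega$. By (\ref{pw}),
$$
[\chi_1e^{i\zeta\cdot x}]_M\le Ce^{M\sx}\max_{\supp\chi_1}|e^{i\zeta\cdot x}| .
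$$
So an integral of plane waves over any of our contours is harmless if its integrand is $O(e^{-(M+1)\sx})$ on $\supp\chi_1$. When we pass from one contour to another by Stokes' theorem, the side pieces lie over $|\xi|=2N_0$ or over $\partial\Gamma_{2\rho}$. By (\ref{conv}) and (\ref{phi}) their contributions are harmless.

By (\ref{sep2}) and (\ref{phi}), $\Phi(t_1)=O(e^{-\gamma Y\sx})$ on $\mathcal C_Y$. Moving $\mathcal C_\delta$ to $\mathcal C_Y$ shows that $u_1(t_1)$ and $\int_{\mathcal C_\delta}\av{b\Phi}(t_1)\,d\zeta$ are harmless. By (\ref{total}),
\begin{multline*}
\int_{t_1}^RS\av{u_1}\,dt=(2\pi)^{-3}\int_{\mathcal C_\delta}e^{i\zeta\cdot x}\hat f\,d\zeta-\int_{\mathcal C_\delta}\av{b\Phi}(t_1)\,d\zeta\\
-\int_{t_1}^R\!\int_{\mathcal C_\delta}\av{(b'+L_\zeta b-S)\Phi}\,d\zeta\,dt .
\end{multline*}
The last term is harmless by the choice of $K$. In the first term we move $\mathcal C_\delta$ to $\mathcal C_0$. By (\ref{conv}), the result differs from $f$ by a harmless function.

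Let $u_2$ solve (\ref{eq}) in $\R^3$ for $t\ge t_1$, with $u_2(t_1)=\chi_1u_1(t_1)$. It is smooth and bounded, since the evolution preserves Sobolev spaces. Its dose over $[t_1,R]$ is harmless, because $U_\xi$ is bounded for real $\xi$. The difference $u_1-u_2$ vanishes near $\overline Z$ at $t=t_1$, and by the equation so do all its $t$-derivatives. Its extension by zero is therefore a regular field. On $Z$ the dose of this field is $f-f_1$ with $[f_1]_M\le C$. Proposition~\ref{plane} delivers $f_1$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.}
Part (i) follows from Proposition~\ref{nec}. For (ii), fix $x_0\in\overline Z$. For each $\omega_0$ choose $a$ with $\beta(d(x_0,\omega_0))<a<r_{\bar D}(x_0,\omega_0)$, and take $\rho$ from Proposition~\ref{local}. By (\ref{conv}) we can reduce $\rho$ so that $|\widehat{\chi\bar D}|\le C_\chi e^{-a\sx}$ on $\Gamma_\rho$ for every cut-off $\chi$ supported in $B(x_0,\rho)$. Since $\bar D$ is real, the same holds on $-\Gamma_\rho$. Finitely many of these cones cover $\R^3$, and we assign to $x_0$ the smallest of the corresponding balls.

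Cover $\overline Z$ by finitely many such balls and take subordinate cut-offs with $\sum\chi_j^2=1$ on $\overline Z$. Split each $\widehat{\chi_j\bar D}$ into pieces $\hat g_{jk}$ supported in the cones. Then $\bar D=\sum_{j,k}\chi_jg_{jk}$ on $\overline Z$, and Proposition~\ref{local} delivers every term. Finally take the real part of the field. \hfill$\square$

\section{Non-negative beams and the optimal cost}

Two observations connect the previous results with the sign constraint. First, let $c_0>0$ be a lower bound for the beam of $u_0$ on $[t_0,R]\times\Gamma_-$. If a real function $f$ is delivered at cost $C$, then by (\ref{energy})
\begin{equation}\label{pos}
D_0+wf\ \text{ is the dose of a regular field }u\ge0\ \text{ for }|w|\le c_0/C .
\end{equation}
Second, every field $u\ge0$ satisfies
\begin{equation}\label{l1}
\|u\|_{L^1}\le\|D(u)\|_{L^1}/\min S .
\end{equation}

\noindent{\bf Proof of Theorem~\ref{cost}(i).}
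Let $f_N=\chi\cos(N\omega\cdot x)$, and let $a$ exceed the maximum in the statement. Cover $\supp\chi$ by balls from Proposition~\ref{local} for the direction $\omega$, and write $f_N=\sum\chi_j(\chi_jf_N)$ as above. Split $\chi_jf_N=g_j+\tilde g_j$ according to whether the frequency lies in the corresponding double cone. By (\ref{pw}), $[g_j]_a\le Ce^{a\sqrt N}$ and $[\tilde g_j]_M\le C$. So $f_N$ is delivered at cost $Ce^{a\sqrt N}$, and (\ref{pos}) gives $w_N\ge ce^{-a\sqrt N}$.

Now let $a>0$ be smaller than the maximum. There is $x_0$ with $\chi(x_0)\ne0$ and $a<\beta(d(x_0,\omega))$. Take a cut-off $\tilde\chi$ as in Proposition~\ref{nec} with $\int\tilde\chi\chi\ne0$. Then $\widehat{\tilde\chi f_N}(N\omega)\to\frac12\int\tilde\chi\chi$. If $u\ge0$ has the dose $D_0+wf_N$ with $w>0$, then Proposition~\ref{nec}, applied to $u-u_0$, and (\ref{l1}) give $w\le C(1+w)e^{-a\sqrt N}$. Hence $w_N\le Ce^{-a\sqrt N}$ for large $N$. \hfill$\square$

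\medskip
For the other parts we need the high-frequency energy of a jump, known in scattering theory as Porod's law. Let $f=\chi1_{Z_T}$ with a cut-off $\chi$, and put $\mathcal P=\int_{\partial Z_T}\chi^2$. Then
\begin{equation}\label{porod}
(2\pi)^{-3}\int_{|\xi|>N}|\hat f|^2d\xi=\frac{\mathcal P+o(1)}{\pi N}\qquad(N\to\infty).
\end{equation}
Indeed, $\|f(\cdot+y)-f\|_{L^2}^2=\int_{\partial Z_T}\chi^2|\nu\cdot y|+o(|y|)$. Averaging over $y$ with the heat kernel gives
$$
(2\pi)^{-3}\int(1-e^{-\tau|\xi|^2})|\hat f|^2d\xi=(\mathcal P+o(1))\sqrt{\tau/\pi}\qquad(\tau\to0).
$$
Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT} turns this into (\ref{porod}). Moreover, $\hat f$ decreases rapidly outside any conic neighbourhood of the vectors $\pm\nu(x)$, $x\in\partial Z_T\cap\supp\chi$.

\begin{prop}\label{edge}
Let $\Lambda\to\infty$. Every field with $\|u\|_{L^1}\le e^\Lambda$ satisfies
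$$
\|D(u)-1_{Z_T}\|_{L^2(Z)}^2\ge\frac{I-o(1)}{\pi\Lambda^2}.
$$
There is a real function $D_\Lambda$, delivered at cost $e^\Lambda$, with
$$
\|D_\Lambda-1_{Z_T}\|_{L^2(Z)}^2\le\frac{I+o(1)}{\pi\Lambda^2}.
$$
\end{prop}

\begin{proof}
Fix $\theta>1$. For $x_j\in\partial Z_T$ put $a_j=\beta(d(x_j,\nu(x_j)))$. Cover $\partial Z_T$ by finitely many balls $B_j\subset Z$ with centres $x_j$, and choose double cones $\Gamma^j$ around $\pm\nu(x_j)$, such that:
\begin{itemize}
\item Proposition~\ref{nec} applies to $B_j$ and $\Gamma^j$ with $a=a_j/\theta$, and Proposition~\ref{local} applies with $a=\theta a_j$;
\item on $\partial Z_T\cap\overline{B_j}$, the normal lies in the interior of $\Gamma^j$, and $\beta(d(x,\nu(x)))/a_j$ lies between $1/\theta$ and $\theta$.
\end{itemize}
Take cut-offs $\chi_j$ supported in $B_j$ $(j\ge1)$ and $\chi_0$ supported in $Z_T$, with $\sum_{j\ge0}\chi_j^2\le1$ and equality on $\overline{Z_T}$. For $j\ge1$ let $f_j=\chi_j1_{Z_T}$ and $\mathcal P_j=\int_{\partial Z_T}\chi_j^2$. Then $\sum a_j^2\mathcal P_j$ lies between $\theta^{-2}I$ and $\theta^2I$.

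For the lower bound let $N_j=(\theta^2\Lambda/a_j)^2$. By Proposition~\ref{nec}, the $L^2$ norm of $\widehat{\chi_jD(u)}$ on $\Gamma^j\cap\{|\xi|>N_j\}$ is at most $C\Lambda^Ce^{-(\theta-1)\Lambda}$. Restricting Plancherel's formula to this set and using (\ref{porod}), we get
$$
\|D(u)-1_{Z_T}\|_{L^2}^2\ge\sum_{j\ge1}\|\chi_jD(u)-f_j\|_{L^2}^2\ge\sum_{j\ge1}\frac{\mathcal P_j-o(1)}{\pi N_j}\ge\frac{\theta^{-6}I-o(1)}{\pi\Lambda^2}.
$$

For the upper bound let $N_j=(\Lambda/(\theta^2a_j))^2$. Let $\hat g_j$ be the restriction of $\hat f_j$ to $\Gamma^j\cap\{|\xi|\le N_j\}$. Let $\tilde g_j$ be defined in the same way by the set $\{|\xi|\le\Lambda\}\setminus\Gamma^j$. Both functions are real, and
$$
[g_j]_{\theta a_j}\le Ce^{\Lambda/\theta},\qquad[\tilde g_j]_M\le Ce^{M\sqrt\Lambda}.
$$
By Propositions~\ref{plane} and~\ref{local}, the function $D_\Lambda=\chi_0^2+\sum_{j\ge1}\chi_j(g_j+\tilde g_j)$ is delivered at cost $e^\Lambda$ when $\Lambda$ is large. The Cauchy--Schwarz inequality and (\ref{porod}) give
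$$
\|D_\Lambda-1_{Z_T}\|_{L^2}^2\le\sum_{j\ge1}\|f_j-g_j-\tilde g_j\|_{L^2}^2\le\sum_{j\ge1}\frac{\mathcal P_j+o(1)}{\pi N_j}\le\frac{\theta^6I+o(1)}{\pi\Lambda^2}.
$$
Both claims follow as $\theta\to1$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{cost}(ii) and (iii).}
For the upper bound in (ii), use $D_\Lambda$ with $e^\Lambda=c_0/w$ in (\ref{pos}). For the lower bound it suffices to consider $u\ge0$ for which the functional is at most one. By (\ref{l1}), the field $(u-u_0)/w$ then has $L^1$ norm at most $C/w$. So Proposition~\ref{edge} applies with $\Lambda=|\log w|+O(1)$.

For the upper bound in (iii), take $e^\Lambda=\alpha^{-1/2}/\log^2\alpha$. The penalty term is then $O(\log^{-4}\alpha)$. Conversely, if the functional is at most one, then $\|u\|_{L^1}\le C\alpha^{-1/2}$ by (\ref{energy}). In both cases $\Lambda\sim\frac12|\log\alpha|$, which gives the constant. \hfill$\square$

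\section{Remarks and further discussion}

We close with some comments on the meaning and the scope of the theorems.
\begin{itemize}
\item The quantity $\beta(d)^2$ is a length, and it sets the scale of the finest deliverable details at depth $d$. For constant $\kappa$ it equals $\kappa d^2$. The proof of Proposition~\ref{local} shows how the limit is reached. Apart from smooth corrections, an edge is produced by particles that arrive along its normal and stop on it. This resembles distal edge tracking \cite{DSM}, except that the nearer side is always used.

\item The limit requires $\kappa>0$. For $\kappa=0$, as in \cite{FHS}, unscattered particles carry discontinuities of the beam into the body. The Fermi--Eyges approximation contains angular diffusion, but it identifies path length with depth and so omits the term $1-\mu$ that produces $\beta$.

\item Theorem~\ref{main}(i) uses the equation only inside $Z$. It therefore holds in every smooth, convex, homogeneous part of an arbitrary heterogeneous patient, with the depth measured inside that part.

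\item If $\kappa$, $\sigma_t$ and $\sigma_s$ do not depend on the energy, Theorem~\ref{main} holds for every positive Lipschitz stopping power. Indeed, put $k(s)=S(R-s)$. The Volterra operator $u\mapsto v=k(0)u+k'*u$ is a bijection of the fields and of the regular fields, and $D(u)=\int_0^R\av v\,dt$. So the attainable doses are the same as for $S\equiv1$ with the same range.

\item Several questions remain open. We do not decide the case of equality in Theorem~\ref{main}. For non-negative beams our constructions concern small perturbations of an open field, and we do not describe the whole cone of their doses. The sharp threshold in heterogeneous media is not determined here, nor is the effect of energy straggling, which (\ref{bfp}) neglects.
\end{itemize}

\end{document}
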